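# On the Bandwidth Selected by Forwards Prediction Error

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This report concerns the main result of Hooker and Ellner (2010), their Theorem 2.1. Forwards prediction error (FPE), introduced by Morton, Kang, and Henderson (2009), judges a smooth by extrapolating it linearly over a horizon $h$ and comparing the result with the data. The theorem asserts that, for a kernel smooth of $n$ equally spaced observations on a circle, the bandwidth minimizing FPE is $O_p(\max(h,n^{-1/2}))$.

**That statement is false in the generality in which it is made**, so we cannot prove it at full strength. Section 3 gives a counterexample with Gaussian errors, $h=1/n$, and a smooth nonnegative kernel.

Section 2 gives an elementary proof of a corrected statement. We require the kernel $K$ to be nonnegative, with a finite fourth moment and $K'(u)=O(|u|^{-3})$. If $\int K^2<2K(0)$, as happens whenever $K$ is largest at the origin, we obtain the sharper bound $O_p(\max(h,1/n))$ for every sequence $h\to0$. If $nh\to\infty$ and the derivative estimate has the correct sign, the condition on $K(0)$ can be dropped. We do not treat Hooker and Ellner's results on differential equations.

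The original argument, the only one we know of, passes to expected FPE by appeal to Härdle and Marron (1985) and then matches orders in Taylor expansions. It misses a term of order $1/(n\lambda)$, whose sign matters. We show directly that a single bandwidth, at which this term is negative, beats every much larger one. The tools are Riemann sums, Parseval's identity and Chebyshev's inequality. No result on the optimality of bandwidth selectors is used.

Several ingredients are classical. Fourier analysis of bandwidth criteria appears in Rice (1984) and Chiu (1990). The reward that a smoother earns by using an observation to predict itself is the covariance term of Mallows (1973) and Efron (1986). Bounding a supremum by the integral of a derivative is also standard.

## 2 FPE and Bandwidths in Kernel Regression on a Circle

Let $y_j=x(t_j)+\epsilon_j$ with $t_j=j/n$, where $x$ has period 1 and indices are taken modulo $n$. Write $[s]$ for the representative of $s$ modulo 1 in $[-1/2,1/2)$. For a sign $\eta=\pm1$, set

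$$
\hat x_\lambda(t)=\frac1{n\lambda}\sum_j y_jK\Big(\frac{[t_j-t]}\lambda\Big),\qquad
\hat{\dot x}_\lambda(t)=\frac\eta{n\lambda}\sum_j y_j\frac{[t_j-t]}{\lambda^2}K\Big(\frac{[t_j-t]}\lambda\Big),
$$

$$
FPE(\lambda,h)=\frac1n\sum_j\big(y_j-\hat x_\lambda(t_j-h)-h\hat{\dot x}_\lambda(t_j-h)\big)^2 .
$$

Hooker and Ellner's expansions require their circular difference to be signed, as it is here. A representative in $[0,1)$ would make $\hat x_\lambda$ estimate $x/2$. Their displayed derivative corresponds to $\eta=-1$, whereas $\eta=1$ estimates $\dot x$ as they intend. We treat both signs. As they do, we let $\hat\lambda_h$ denote a minimizer of $FPE(\lambda,h)$ over $\lambda>0$.

**Theorem 2.1.** *Let $x$ have four continuous derivatives. Let the $\epsilon_j$ be independent draws from a fixed distribution with mean zero, variance $\sigma^2>0$ and finite fourth moment. Let $K\ge0$ be symmetric and continuously differentiable, with*

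$$
\int K=\int u^2K=1,\qquad \int u^4K<\infty,\qquad K'(u)=O(|u|^{-3})\ \text{ as }|u|\to\infty .
$$

*Suppose that $n\to\infty$, $0\le h\to0$, and either*

*(a) $\int K^2<2K(0)$, or*

*(b) $nh\to\infty$ and $\eta=1$.*

*Then $\hat\lambda_h=O_p(\max(h,1/n))$. In particular, $\hat\lambda_h=O_p(\max(h,n^{-1/2}))$.*

*Proof.* Put $r=\max(h,1/n)$. It suffices to prove that $P(\hat\lambda_h\ge\Lambda)\to0$ whenever $\Lambda\to0$ and $\Lambda/r\to\infty$, since a failure of the theorem would violate this along a subsequence. Define

$$
g(a)=\int(1+a^2u^2)K(u)^2\,du-2(1+\eta a^2)K(a).
$$

Under (a) we have $g(0)<0$, and we take $a=0$ and $\lambda_0=\sqrt{r\Lambda}$. Under (b),

$$
\int g(a)K(a)\,da=-\int(1+u^2)K(u)^2\,du<0 .
$$

As $g$ is even and continuous, $g(a)<0$ for some $a>0$, and we take $\lambda_0=h/a$. In both cases

$$
g(a)<0,\qquad h/\lambda_0\to a,\qquad \lambda_0/\Lambda\to0,\qquad v:=1/(n\lambda_0)\to0 .
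$$

In particular, $1/n$ and $1/(n\Lambda)$ are $o(v)$. We shall show that $\lambda_0$ beats every $\lambda\ge\Lambda$.

From now on $\lambda\ge\lambda_0$ and $\bar\lambda=\min(\lambda,1)$, so that $h\lesssim\bar\lambda$. Here $\lesssim$ hides a constant independent of $n$, $\lambda$ and the frequency $k$ introduced below. All order symbols are uniform in $\lambda$ and $k$.

The prediction of $y_j$ is $(Sy)_j=\sum_lw_ly_{j+l}$, where

$$
w_l=\frac1nW(s_l),\qquad s_l=[l/n+h],\qquad W(s)=\frac1\lambda\Big(1+\frac{\eta hs}{\lambda^2}\Big)K\Big(\frac s\lambda\Big).
$$

Our assumptions imply $K(u)=O(u^{-2})$, and direct differentiation gives

$$
\int|W|\lesssim1,\qquad |W|+\int|W'|\lesssim\frac1\lambda,\qquad |\partial_\lambda W|\lesssim\frac1{\lambda^2}. \tag{1}
$$

The $s_l$ form a grid of spacing $1/n$, so for any continuously differentiable $f$,

$$
\Big|\frac1n\sum_lf(s_l)-\int_{-1/2}^{1/2}f\Big|\le\frac1n\int_{-1/2}^{1/2}|f'| . \tag{2}
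$$

With $\|y\|^2=n^{-1}\sum y_j^2$, write

$$
FPE(\lambda,h)=\|\epsilon\|^2+N(\lambda)+B(\lambda),\qquad N(\lambda)=\|\epsilon-S\epsilon\|^2-\|\epsilon\|^2 .
$$

Thus $N$ depends only on the noise, and $B$ collects the terms involving $x$.

*The noise strictly favors $\lambda_0$.* Let $\gamma_l=n^{-1}\sum_j\epsilon_j\epsilon_{j+l}$. The products $\epsilon_j\epsilon_{j'}$ are uncorrelated for distinct unordered pairs $\{j,j'\}$. Hence, for any constants $d_l$,

$$
E\sum d_l\gamma_l=\sigma^2d_0,\qquad \operatorname{Var}\sum d_l\gamma_l\lesssim\frac1n\sum d_l^2,\qquad E\Big|\sum d_l\gamma_l\Big|\lesssim\max|d_l| . \tag{3}
$$

Expanding the square,

$$
N(\lambda)=\|S\epsilon\|^2-2\sum w_l\gamma_l=\sum c_l\gamma_l,\qquad c_l=\sum_jw_jw_{j+l}-2w_l .
$$

Applying (2) to $W^2$, and using $w_0=W(h)/n$, we find

$$
n\lambda c_0=\int_{|u|\le1/(2\lambda)}\Big(1+\frac{h^2u^2}{\lambda^2}\Big)K(u)^2du-2\Big(1+\frac{\eta h^2}{\lambda^2}\Big)K\Big(\frac h\lambda\Big)+O\Big(\frac1{n\lambda}\Big). \tag{4}
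$$

At $\lambda_0$ this says that $c_0=(g(a)+o(1))v$. At the same bandwidth, (1) and (2) give $\max|w_l|\lesssim v$ and $\sum|w_l|\lesssim1$. The $c_l$ inherit both bounds, so $\operatorname{Var}N(\lambda_0)\lesssim v/n=o(v^2)$. Chebyshev's inequality yields $N(\lambda_0)=(\sigma^2g(a)+o_p(1))v$.

For large bandwidths we use $N(\lambda)\ge-2\sum w_l\gamma_l$. Since $w_l\to0$ as $\lambda\to\infty$, (1) and (3) give

$$
E\sup_{\lambda\ge\Lambda}\Big|\sum w_l\gamma_l\Big|\le\int_\Lambda^\infty E\Big|\sum(\partial_\lambda w_l)\gamma_l\Big|\,d\lambda\lesssim\int_\Lambda^\infty\frac{d\lambda}{n\lambda^2}=\frac1{n\Lambda}=o(v).
$$

Therefore

$$
\inf_{\lambda\ge\Lambda}N(\lambda)-N(\lambda_0)\ge\big(\sigma^2|g(a)|-o_p(1)\big)v . \tag{5}
$$

*The signal cannot reverse this preference.* It remains to prove that

$$
\inf_{\lambda\ge\Lambda}B(\lambda)-B(\lambda_0)\ge-o_p(v). \tag{6}
$$

For $-n/2<k\le n/2$, put $\omega=2\pi k$ and

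$$
\xi_k=\frac1n\sum_j x(t_j)e^{-i\omega t_j},\qquad z_k=\frac1n\sum_j\epsilon_je^{-i\omega t_j},\qquad m_\lambda(k)=\sum_l w_le^{i\omega l/n}.
$$

Parseval's identity gives

$$
B(\lambda)=\sum_k|1-m_\lambda(k)|^2\rho_k,\qquad \rho_k=|\xi_k|^2+2\operatorname{Re}(\xi_k\bar z_k).
$$

The fourth differences of $x(t_j)$ are $O(n^{-4})$, and $|e^{i\omega/n}-1|\ge4|k|/n$. Parseval's identity applied to these differences shows that $\sum(1+k^4)^2|\xi_k|^2\lesssim1$. Since $\sum|z_k|^2=O_p(1)$ and $E|z_k|\le\sigma n^{-1/2}$, Cauchy–Schwarz gives

$$
\sum(1+k^4)|\rho_k|=O_p(1),\qquad \sum(1+k^2)|\xi_kz_k|=O_p(n^{-1/2}). \tag{7}
$$

Let $\theta=\omega h$, let $\chi$ be the indicator of $|u|\le1/(2\lambda)$, and set

$$
\psi=\psi_\lambda(k)=\int\big(1-\chi\cos(\lambda\omega u)\big)K(u)\,du,\qquad
D=\theta\int\chi\operatorname{sinc}(\lambda\omega u)\,u^2K(u)\,du,
$$

where $\operatorname{sinc}t=(\sin t)/t$. Both $1-\chi\cos(\lambda\omega u)$ and $1-\chi\operatorname{sinc}(\lambda\omega u)$ lie between $0$ and $\min\{2,(4+\omega^2)\lambda^2u^2\}$. Hence

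$$
0\le\psi\lesssim\min\{1,(1+k^2)\bar\lambda^2\},\qquad |D|\le|\theta|,\qquad |D-\theta|\lesssim|\theta|(1+k^2)\bar\lambda^2 .
$$

Applying (2) to $W(s)e^{i\omega s}$ and using the symmetry of $K$,

$$
e^{i\theta}\big(1-m_\lambda(k)\big)=\big(\psi-(1-\cos\theta)\big)+i(\sin\theta-\eta D)+O\Big(\frac{1+|k|}{n\lambda}\Big).
$$

Now take squared moduli. The main term on the right is $O((1+k^2)\bar\lambda)$, so the remainder contributes $O((1+k^4)(1/n+v^2))$. In the main term use $1-\cos\theta\le\theta^2$, $|\sin\theta|\le|\theta|$ and $|\sin\theta-\theta|\le|\theta|^3$. The result is

$$
|1-m_\lambda(k)|^2=(1-\eta)^2\theta^2+\psi_\lambda(k)^2+O(k^4h^2\bar\lambda^2)+(1+k^4)\,o(v). \tag{8}
$$

The first term is free of $\lambda$ and cancels in (6). By (7), the last term contributes $o_p(v)$ to $B$.

If $x$ is constant, only $k=0$ contributes, and

$$
B(\lambda)=\rho_0\Big(\int_{|u|>1/(2\lambda)}K\Big)^2+o_p(v).
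$$

The integral is nondecreasing in $\lambda$, and $\rho_0=x^2+2xz_0\ge0$ with probability tending to one. This proves (6).

Otherwise $\xi_{k_0}$ has a nonzero limit for some fixed $k_0\ne0$. The function $\lambda\mapsto\psi_\lambda(k_0)$ is positive and continuous, and tends to 1 at infinity. Fatou's lemma gives $\liminf_{\lambda\to0}\psi_\lambda(k_0)/\lambda^2>0$. Thus $\psi_\lambda(k_0)\gtrsim\bar\lambda^2$, and by (7) there is a $c>0$ such that, for large $n$,

$$
\sum\psi_\lambda(k)^2\rho_k\ge2c\bar\lambda^4-\bar\lambda^2O_p(n^{-1/2})\ge c\bar\lambda^4-O_p(1/n).
$$

At $\lambda_0$ the same sum is $O_p(\lambda_0^4)$. So (8) gives, for $\lambda\ge\Lambda$,

$$
B(\lambda)-B(\lambda_0)\ge c\bar\lambda^4-O_p(h^2\bar\lambda^2+\lambda_0^4)-o_p(v).
$$

Since $h$ and $\lambda_0$ are $o(\Lambda)$, the middle term is $o_p(1)\bar\lambda^4$. This again proves (6).

Adding (5) and (6), we have $\inf_{\lambda\ge\Lambda}FPE(\lambda,h)>FPE(\lambda_0,h)$ with probability tending to one. □

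We add two observations.

1. Condition (a) holds whenever $K$ is largest at zero, because then $\int K^2\le K(0)$. The theorem therefore covers the Gaussian kernel and every symmetric, unimodal, continuously differentiable density with compact support and unit variance. For these kernels, $h=O(1/n)$ gives $n\hat\lambda_h=O_p(1)$, so the usual requirement $n\lambda\to\infty$ for consistency fails. The bound $O_p(n^{-1/2})$ would not show this.

2. The next section shows that the alternative "(a) or (b)" cannot be deleted. We do not claim that nonnegativity or the tail conditions are necessary.

## 3 FPE and a Kernel that Vanishes at the Origin

Let $\phi$ be the standard normal density and set

$$
K(u)=3^{3/2}u^2\phi(\sqrt3\,u).
$$

This kernel is smooth, symmetric and nonnegative, has Gaussian tails, and satisfies $\int K=\int u^2K=1$. It meets all of Hooker and Ellner's assumptions. Nothing in this section is needed for Theorem 2.1.

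**Theorem 3.1.** *Take this kernel, $N(0,\sigma^2)$ errors with $\sigma>0$, $h=1/n$, and either sign $\eta$. There is a constant $A$ such that, for $x\equiv A$,*

$$
P(\hat\lambda_h>n^{-1/3})\to1
$$

*as $n\to\infty$ through odd values. In particular, $\hat\lambda_h$ is not $O_p(\max(h,n^{-1/2}))$.*

*Proof.* Put $b=n\lambda$. The weights are $b^{-1}(1+\eta p/b^2)K(p/b)$ for integers $|p|<n/2$, with $w_0$ corresponding to $p=1$. By symmetry their sum is $\mu=b^{-1}\sum_{|p|<n/2}K(p/b)$. In the notation of Section 2,

$$
FPE(\lambda,h)-\gamma_0=c_0\gamma_0+\rho_0(1-\mu)^2+Z(\lambda),\qquad Z(\lambda)=\sum_{l\ne0}c_l\gamma_l, \tag{9}
$$

where $\gamma_0\to\sigma^2$ and $\rho_0\to A^2$ in probability.

We first bound $Z$. For $b\ge1$, each weight and its derivative in $\log\lambda$ are $O(b^{-1}(1+|p|/b)^{-2})$. For $b<1$, they vanish at $p=0$ and are $O(b/p^2)$ elsewhere. Both sequences therefore have bounded $\ell^1$ norm and squared $\ell^2$ norm $O(\min(b,1/b))$. By Young's convolution inequality, the same $\ell^2$ bound holds for $(c_l)$ and $(\lambda\partial_\lambda c_l)$. Hence (3) gives

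$$
E\big|\lambda\,\partial_\lambda\{(1+b)Z(\lambda)\}\big|\lesssim(1+b)\sqrt{\min(b,1/b)/n}\lesssim\sqrt\lambda .
$$

Since $Z(\lambda)\to0$ as $\lambda\to0$, integration yields

$$
E\sup_{\lambda\le n^{-1/4}}(1+b)|Z(\lambda)|\lesssim n^{-1/8}. \tag{10}
$$

Next let $R=\int K^2$. Formula (4) applies for $b\ge1$, and $K(0)=0$. So there is a constant $b_1\ge1$ such that, for large $n$,

$$
R/2\le bc_0\le2R\qquad(b_1\le b\le n^{3/4}). \tag{11}
$$

For smaller $b$ we use $\mu\le M(b):=b^{-1}\sum_{p\in\mathbb Z}K(p/b)$. The Fourier transform of $K$ is $\hat K(t)=(1-t^2/3)e^{-t^2/6}$. For $b\ge1/3$, Poisson summation gives

$$
M(b)=1+2\sum_{j\ge1}\hat K(2\pi jb)<1,
$$

since every term of the sum is negative. For $b\le1/3$, put $\alpha=\sqrt3/b>5$. Then

$$
M(b)\le2\sum_{p\ge1}(p\alpha)^3\phi(p\alpha)\le2\sum_{p\ge1}(5p)^3\phi(5p)<\tfrac12 .
$$

By continuity, there is a $\delta>0$ with $\mu\le1-\delta$ for all $b\le b_1$.

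Choose $A=2\sigma/\delta$. We always have $c_0=(1-w_0)^2+\sum_{l\ne0}w_l^2-1\ge-1$. So, with probability tending to one, for all $b\le b_1$,

$$
c_0\gamma_0+\rho_0(1-\mu)^2\ge\rho_0\delta^2-\gamma_0\ge\sigma^2 .
$$

Combining this with (9)–(11), there is a $c>0$ such that, with probability tending to one,

$$
FPE(\lambda,h)-\gamma_0\ge\frac c{1+b}\ge\frac c2\,n^{-2/3}\qquad\text{for all }\lambda\le n^{-1/3}.
$$

At $\lambda=n^{-1/4}$, however, (2) and the Gaussian tails give $1-\mu=O(n^{-3/4})$. Then (9)–(11) give $FPE(n^{-1/4},h)-\gamma_0=O_p(n^{-3/4})$. With probability tending to one, this bandwidth beats every $\lambda\le n^{-1/3}$. □

## References

Chiu, S.-T. (1990). On the asymptotic distributions of bandwidth estimates. *Annals of Statistics 18*, 1696–1711.

Efron, B. (1986). How biased is the apparent error rate of a prediction rule? *Journal of the American Statistical Association 81*, 461–470.

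Härdle, W. and J. S. Marron (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Annals of Statistics 13*, 1465–1481.

Hooker, G. and S. P. Ellner (2010). On forwards prediction error. Report dated November 3, 2010.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics 15*, 661–675.

Morton, R., E. L. Kang, and B. L. Henderson (2009). Smoothing splines for trend estimation and prediction in time series. *Environmetrics 20*, 249–259.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Annals of Statistics 12*, 1215–1230.
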